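\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Multiobjective bilevel optimization without calmness]{Optimality conditions for multiobjective bilevel optimization without a value function constraint qualification}
\author{Claude}
\date{Autonomous unpublished manuscript}

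\begin{abstract}
We study optimistic bilevel problems with several objectives at each level. Necessary optimality conditions based on the frontier map rely on a calmness condition, on closed solution and frontier graphs, and on a domination property. We prove an explicit multiplier rule that needs none of these. It covers Pareto and weakly Pareto lower-level solutions, without convexity, constraint qualifications or second-order conditions. The lower-level data only have to be of class $C^3$ with a bounded level set. The rule is of Fritz John type, but for generic semi-algebraic lower-level data it holds with a nonzero upper-level multiplier at every local solution, for every locally Lipschitz upper-level objective. Under nondegeneracy conditions on the multipliers, it describes the Fr\'echet normal cone to the graph of the lower-level solution map exactly.
\end{abstract}
\maketitle

\section{Introduction}
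In bilevel optimization, a leader chooses $x$ knowing that a follower will answer with a solution $y$ of a problem that depends on $x$. If both of them weigh several criteria, the optimistic version of the leader's problem is
\begin{equation}\label{MUL}\tag{MUL}
\R^p_+-\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in S(x).
\end{equation}
Here $F:\R^n\times\R^m\to\R^p$ is locally Lipschitz, $X\subset\R^n$ is closed, and $S(x)$ is either the set $S^E(x)$ of Pareto solutions or the set $S^W(x)$ of weakly Pareto solutions of
\begin{equation}\label{L}\tag{L[$x$]}
\R^q_+-\min_y\ f(x,y)\quad\text{s.t.}\quad y\in Y(x):=\{y:\ g_j(x,y)\le0,\ j=q+1,\dots,r\}.
\end{equation}
We allow $p,q\ge1$ and $r\ge q$. Throughout, $h:=(f,g):\R^n\times\R^m\to\R^r$ is of class $C^3$. The frontier map $\varPhi(x):=f(x,S(x))$ takes the place of the optimal value function: the constraint $y\in S(x)$ amounts to $y\in Y(x)$ and $f(x,y)\in\varPhi(x)$.

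Most optimality conditions for $q\ge2$ come from scalarizing \eqref{L}. Weighted sums are used in \cite{Bonnel,DGZ}, which is appropriate for convex lower levels, and a nonconvex scalarization is combined with a qualification condition on the value function constraint in \cite{Lafhim}. The case $q=1$, $p\ge2$ is treated in \cite{Ye}. For problems without the variable $x$, Roy, So and Ma \cite{RSM} handle strongly convex objectives and show that gradients alone do not give a useful condition. Chen et al.\ \cite{Chen} penalize a smoothed merit function for weak Pareto optimality under error bound and Kurdyka--\L ojasiewicz conditions.

The closest work is that of Lafhim and Zemkoho \cite{LZ}, who use $\varPhi$ directly. Their main result \cite[Theorem 4.4]{LZ} assumes a calmness condition, the generalized value function constraint qualification (GVFCQ), together with closedness of $\gph S$ and $\gph\varPhi$. It gives an inclusion containing the coderivative of $\varPhi$, which is then expressed through the data under a domination property and Lipschitz-likeness of $Y$. Hoff and Mehlitz \cite{HM} later examined the closedness assumptions, pointed out flaws in the literature on frontier maps, and studied coderivative estimates for weak efficiency. Both the GVFCQ and closedness fail in simple polynomial problems. Moreover, the explicit conclusion of \cite[Theorem 4.4]{LZ} is not correct as stated (Example \ref{ex:lin}), so a stronger theorem also needs a different conclusion.

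In Section \ref{sec:gap}, we replace $\gph S$ by a smaller set that contains the reference point and is the zero set of a Lipschitz gap function. This is possible even at improperly efficient points. In Section \ref{sec:noc}, we derive from it our main result, Theorem \ref{thm:main}. It is a multiplier rule in terms of the data whose only hypothesis, apart from smoothness, is the boundedness of one lower-level level set. Theorem \ref{thm:exact} shows that the rule is exact under nondegeneracy conditions. In Section \ref{sec:app}, we prove that the multiplier of $F$ can be taken nonzero for generic semi-algebraic lower levels (Theorem \ref{thm:generic}), for linear ones, and under a strong second-order condition. To the best of our knowledge, no earlier rule for \eqref{MUL} applies in this generality.

The price is smoothness: the abstract inclusion of \cite{LZ} allows Lipschitz lower-level data, and our results do not. The closing examples show that the second and third derivatives in the rule are needed, and that the multiplier of $F$ may have to vanish even when the GVFCQ holds. We begin by collecting the background material.

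\section{Preliminaries}
\subsection{Tools from variational analysis}
We write $e=(1,\dots,1)$ and $\Gamma_r=\{\theta\in\R^r_+:\ip e\theta=1\}$. Inequalities between vectors are componentwise. Gradients are columns, and $\nabla g$ is the Jacobian of $g$. The symbols $\widehat N$, $N$ and $\partial$ denote the Fr\'echet normal cone, the limiting normal cone and the limiting subdifferential. The following facts can be found in \cite[Chapters 6, 8, 9 and 10]{RW}.

The mapping $N(\cdot;X)$ has a closed graph. For a locally Lipschitz function $\varphi$, the mapping $\partial\varphi$ is locally bounded and has a closed graph, the sum rule holds as an inclusion, and $0\in\partial\varphi(z)+N(z;\Omega)$ at a local minimizer $z$ of $\varphi$ on a closed set $\Omega$. Furthermore,
\begin{equation}\label{eq:calc}
\partial(-\varphi)(z)\subset-\operatorname{co}\partial\varphi(z),\qquad
\partial\big(\max_iF_i\big)(z)\subset\bigcup_{w\in\Gamma_p}\partial\ip wF(z).
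\end{equation}
Let $\varphi(z)=\min_{v\in K}\max_{i\le r}\varphi_i(z,v)$, where $K$ is compact and the $\varphi_i$ are $C^1$. Then $\varphi$ is locally Lipschitz. If all minimizers $v$ for a given $z$ are interior to $K$, then by \cite[Theorem 10.13]{RW} every $z^*\in\partial\varphi(z)$ satisfies
\begin{equation}\label{eq:marg}
(z^*,0)=\sum_i\theta_i\nabla\varphi_i(z,v)
\end{equation}
for some minimizer $v$ and some $\theta\in\Gamma_r$ supported on the indices with $\varphi_i(z,v)=\varphi(z)$.

A set-valued mapping $\Upsilon:\R^s\rightrightarrows\R^d$ is \emph{calm} at $(\bar a,\bar z)\in\gph\Upsilon$ if there is $\kappa>0$ such that $\dist(z,\Upsilon(\bar a))\le\kappa\|a-\bar a\|$ for all $(a,z)\in\gph\Upsilon$ near $(\bar a,\bar z)$. The next lemma combines two known theorems.

\begin{lem}\label{lem:sard}
Let $\Upsilon:\R^s\rightrightarrows\R^d$ have a semi-algebraic graph, not necessarily closed. For every $\bar a$ outside a semi-algebraic set of dimension less than $s$, the mapping $\Upsilon$ is calm at $(\bar a,\bar z)$ for all $\bar z\in\Upsilon(\bar a)$.
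\end{lem}
\begin{proof}
Let $\overline\Upsilon$ be the mapping whose graph is the closure of $\gph\Upsilon$. Ioffe's Sard theorem \cite{Ioffe} states that the values at which a semi-algebraic mapping into $\R^s$ with closed graph fails to be metrically regular, at some preimage, form a semi-algebraic set of dimension less than $s$. We apply it to the inverse of $\overline\Upsilon$. Outside such a set, $\overline\Upsilon$ is Lipschitz-like, hence calm, at every point of its graph.

By Hardt's theorem \cite[Theorem 9.3.2]{BCR}, $\R^s$ has a finite semi-algebraic partition such that, over each piece, the projection of the pair $(\R^s\times\R^d,\gph\Upsilon)$ is topologically trivial. If $\bar a$ is interior to a piece, then $\overline\Upsilon(\bar a)$ is the closure of $\Upsilon(\bar a)$, and the distances to the two sets agree. The points interior to no piece form a semi-algebraic set of dimension less than $s$.
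\end{proof}

\subsection{Multiobjective optimization concepts}
We write $z=(x,y)$. Put $P=-\R^q_+\setminus\{0\}$ if $S=S^E$, and $P=-\operatorname{int}\R^q_+$ if $S=S^W$. To compare $y$ with another choice $v\in\R^m$ of the follower, let
\[
\Delta(z,v):=f(x,v)-f(x,y),\qquad\phi(z,v):=\big(\Delta(z,v),\,g(x,v)\big)\in\R^r.
\]
Then $y\in S(x)$ means that $y\in Y(x)$ and that no $v\in Y(x)$ has $\Delta(z,v)\in P$. For either concept,
\begin{equation}\label{eq:minmax}
y\in S(x)\quad\Longrightarrow\quad\max_i\phi_i(z,v)\ge0=\max_i\phi_i(z,y)\quad\text{for all }v\in\R^m.
\end{equation}
Let $\Omega:=(X\times\R^m)\cap\gph Y$ and $\Pi:=(X\times\R^m)\cap\gph S$. A point $\bar z\in\Pi$ is a \emph{local solution} of \eqref{MUL} if it is locally weakly efficient, that is,
\[
F_{\max}(z):=\max_i\big(F_i(z)-F_i(\bar z)\big)\ge0\quad\text{for all }z\in\Pi\text{ near }\bar z.
\]
Locally efficient points are local solutions in this sense.

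Fix $\bar z=(\bar x,\bar y)\in\gph S$. Our boundedness assumption is that, for some $\epsilon_0>0$,
\begin{equation}\label{LB}\tag{LB}
\bigcup_{\|x-\bar x\|\le\epsilon_0}\{v\in Y(x):\ f(x,v)\le f(\bar z)+\epsilon_0e\}\quad\text{is bounded.}
\end{equation}
It holds, for example, when $Y$ is locally bounded.

Let $R:=\{v:\phi(\bar z,v)\le0\}$ be the set of feasible choices that are at least as good as $\bar y$. We call the elements of $R\setminus\{\bar y\}$ the \emph{rivals} of $\bar y$. With $L(x,y,\theta):=\ip\theta{h(x,y)}$, the set of Fritz John multipliers at $v\in R$ is
\[
\Lambda(v):=\{\theta\in\Gamma_r:\ \nabla_yL(\bar x,v,\theta)=0,\ \ip\theta{\phi(\bar z,v)}=0\}.
\]
It is convex and compact, and it is nonempty by \eqref{eq:minmax}. We also use the index sets
\[
I:=\{1,\dots,q\},\quad J:=\{j>q:g_j(\bar z)=0\},\quad J_+:=\{j\in J:\theta_j>0\text{ for some }\theta\in\Lambda(\bar y)\},
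\]
and the following cone and its lineality space:
\[
D:=\{d\in\R^m:\ \ip{\nabla_yh_i(\bar z)}d\le0,\ i\in I\cup J_+\},\qquad D_0:=D\cap(-D).
\]
Nonpositive numbers with sum zero all vanish, so
\begin{equation}\label{eq:D}
\theta_i\ip{\nabla_yh_i(\bar z)}d=0\quad\text{for all }d\in D,\ \theta\in\Lambda(\bar y),\ i=1,\dots,r.
\end{equation}

\section{A gap function in place of the value function constraint qualification}\label{sec:gap}
The GVFCQ of \cite{LZ} is the calmness at $(0,0,\bar z)$ of the mapping
\[
\Psi(a,b):=\{(x,y)\in\gph Y:\ (x+a,f(x,y)+b)\in\gph\varPhi\}.
\]
For smooth objectives and $S=S^E$, the explicit part of \cite[Theorem 4.4]{LZ} asserts that
\begin{equation}\label{eq:LZ}
\begin{aligned}
0\in\nabla_xF(\bar z)^\top w&+D^*Y(\bar z)\big(-\nabla_yf(\bar z)^\top v^*\big)\\
&+D^*Y(\bar z)\big(\nabla_yF(\bar z)^\top w+\nabla_yf(\bar z)^\top v^*\big)+N(\bar x;X)
\end{aligned}
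\end{equation}
for some $v^*\in\R^q$ and $w\in\R^p_+\setminus\{0\}$, where $D^*Y(\bar z)(y^*)=\{x^*:(x^*,-y^*)\in N(\bar z;\gph Y)\}$. We first show that this conclusion has to be changed.

\begin{exmp}\label{ex:lin}
Let $X=\R$, $Y(x)=[0,1]$, $f=(y,y)$ and $F=(-y,-y)$. Then $S(x)=\{0\}$ and $\varPhi(x)=\{0\}$, so the origin is a solution. All graphs are closed, $Y$ is constant and compact-valued, and the domination property $f(x,Y(x))\subset\varPhi(x)+\R^2_+$ holds. So does the GVFCQ, because $(x,y)\in\Psi(a,b)$ gives $y=-b_1$. Now $D^*Y(0,0)(y^*)$ is nonempty only for $y^*\ge0$. Thus \eqref{eq:LZ} would give $0<w_1+w_2\le v_1^*+v_2^*\le0$.
\end{exmp}

A local solution remains one when the feasible set is reduced, as long as the point itself is kept. We use this to avoid the frontier map altogether. For the rest of this section, assume \eqref{LB}, and let $K$ be a closed ball whose interior contains the set in \eqref{LB}. In particular, $R\subset\operatorname{int}K$.

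\begin{lem}\label{lem:omega}
There is a $C^\infty$ function $\omega:\R^q\to[0,1]$ such that
\begin{enumerate}
\item[(i)] $\omega>0$ on $P$;
\item[(ii)] $\omega$ and all its derivatives vanish at $\Delta(\bar z,v)$ for every $v\in R$, and in particular at $0$;
\item[(iii)] $\omega(\Delta(\bar z,v))\le\frac12\max_i\phi_i(\bar z,v)$ for every $v\in K$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\sigma(u)=-\ip eu$ if $S=S^E$, and $\sigma(u)=\min_i(-u_i)$ if $S=S^W$. Then $P=\{u\le0:\sigma(u)>0\}$. Since $\bar y\in S(\bar x)$, we have $\sigma(\Delta(\bar z,v))\le0$ for $v\in R$. Define $\rho_0(t)=0$ for $t\le0$, and for $t>0$ let
\[
\rho_0(t)=\min\Big\{1,\ \inf\big\{\max_i\phi_i(\bar z,v):\ v\in K,\ \sigma(\Delta(\bar z,v))\ge t\big\}\Big\},
\]
with $\inf\emptyset=+\infty$. The infimum is taken over a compact set disjoint from $R$, so $\rho_0(t)>0$ for $t>0$. Also, $\rho_0$ is nondecreasing.

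Choose $\chi\in C^\infty(\R)$ with integral $1$, positive on $(0,1)$ and zero elsewhere. The convolution $\rho=\frac12\rho_0*\chi$ is $C^\infty$, vanishes on $(-\infty,0]$, and satisfies $0<\rho(t)\le\frac12\rho_0(t)$ for $t>0$. Set
\[
\omega(u)=\rho(-\ip eu)\ \text{ if }S=S^E,\qquad\omega(u)=\prod_{i=1}^q\rho(-u_i)\ \text{ if }S=S^W.
\]
In both cases $\omega$ is positive where $\sigma>0$ and vanishes with all its derivatives where $\sigma\le0$. This gives (i) and (ii). Finally, $\omega\le\rho\circ\sigma\le\frac12\rho_0\circ\sigma$, which together with \eqref{eq:minmax} gives (iii).
\end{proof}

We define
\[
\widetilde\phi_i(z,v):=\phi_i(z,v)-\omega(\Delta(z,v)),\qquad
\gamma(z):=-\min_{v\in K}\max_{i\le r}\widetilde\phi_i(z,v),
\]
and let $M(z)$ be the set of minimizers $v$. Without $\omega$ and the constraints, $\gamma$ is the usual max--min merit function for weak Pareto optimality; see \cite{TFY,Chen}. That a suitably chosen nonlinear scalarization can reach any given Pareto point is classical \cite{Soland}. What matters here is the flatness in (ii), which makes $\omega$ disappear from the final conditions.

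\begin{prop}\label{prop:gap}
The function $\gamma$ is locally Lipschitz, $\gamma(\bar z)=0$ and $M(\bar z)=R$. Every $z\in\gph Y$ near $\bar z$ satisfies $\gamma(z)\ge0$, and $\gamma(z)=0$ implies $y\in S(x)$.
\end{prop}
\begin{proof}
By Lemma \ref{lem:omega} and \eqref{eq:minmax}, $\max_i\widetilde\phi_i(\bar z,\cdot)$ is zero on $R$ and positive on $K\setminus R$. This proves the first sentence. Let $z\in\gph Y$ satisfy $\|x-\bar x\|\le\epsilon_0$ and $f(z)\le f(\bar z)+\epsilon_0e$. Then $y\in K$, and the choice $v=y$ gives $\gamma(z)\ge0$. If $y\notin S(x)$, take $v\in Y(x)$ with $\Delta(z,v)\in P$. Then $v\in K$ and $\phi(z,v)\le0$, so $\gamma(z)\ge\omega(\Delta(z,v))>0$.
\end{proof}

We now penalize $\gamma$, following McShane's proof of the Fritz John rule \cite{McShane}. The penalty need not be exact. For the moment we assume the basic qualification condition for $\Omega$:
\begin{equation}\label{BCQ}\tag{BCQ}
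\beta\ge0,\quad\ip\beta{g(\bar z)}=0,\quad0\in\nabla g(\bar z)^\top\beta+N(\bar x;X)\times\{0\}\quad\Longrightarrow\quad\beta=0.
\end{equation}
Let $\mathbf 1_{J_+}$ be the indicator vector of $J_+$.

\begin{prop}\label{prop:pen}
Let $\bar z$ be a local solution of \eqref{MUL} satisfying \eqref{LB} and \eqref{BCQ}. For all large $k$ there are $z_k=(x_k,y_k)\in\Omega$, $z_k^*\in\partial F_{\max}(z_k)$ and $\beta_k\ge0$ with $\ip{\beta_k}{g(z_k)}=0$, as well as $\alpha_k^l\ge0$, $v_k^l\in M(z_k)$ and $\theta_k^l\in\Gamma_r$ for $l=1,\dots,n+m+1$, such that $\sum_l\alpha_k^l=k$ and
\begin{gather}
z_k\to\bar z,\qquad0\le k\gamma(z_k)\to0,\qquad kg_j(z_k)\to0\quad(j\in J_+),\label{eq:p1}\\
\widetilde\phi_i(z_k,v_k^l)\le-\gamma(z_k),\quad\text{with equality if }\theta^l_{k,i}>0,\label{eq:p2}\\
\nabla_v\ip{\theta_k^l}{\widetilde\phi}(z_k,v_k^l)=0,\label{eq:p3}\\
\begin{aligned}
0\in z_k^*+2(z_k-\bar z)&+\nabla g(z_k)^\top(\beta_k-k\mathbf 1_{J_+})\\
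&-\sum_l\alpha_k^l\nabla_z\ip{\theta_k^l}{\widetilde\phi}(z_k,v_k^l)+N(x_k;X)\times\{0\}.
\end{aligned}\label{eq:p4}
\end{gather}
\end{prop}
\begin{proof}
Take a closed ball $U$ around $\bar z$ on which Proposition \ref{prop:gap} applies and such that $F_{\max}\ge0$ on $\Pi\cap U$. Let $z_k$ minimize
\[
F_{\max}(z)+\|z-\bar z\|^2+k\gamma(z)-k\sum_{j\in J_+}g_j(z)
\]
over $\Omega\cap U$. The minimum is at most $0$, the value at $\bar z$, and all penalty terms are nonnegative. Hence any cluster point $\tilde z$ of $(z_k)$ satisfies $\gamma(\tilde z)=0$ and $F_{\max}(\tilde z)+\|\tilde z-\bar z\|^2\le0$. By Proposition \ref{prop:gap}, $\tilde z\in\Pi$, so $\tilde z=\bar z$. Each penalty term is at most $-F_{\max}(z_k)\to0$, which proves \eqref{eq:p1}.

For large $k$, the point $z_k$ is interior to $U$, and $M(z_k)\subset\operatorname{int}K$ because $M$ has a closed graph. Condition \eqref{BCQ} persists at $z_k$. By \cite[Theorem 6.14]{RW}, each element of $N(z_k;\Omega)$ therefore lies in $\nabla g(z_k)^\top\beta_k+N(x_k;X)\times\{0\}$ for some $\beta_k$ as in the statement. We write the optimality condition at $z_k$ and apply the sum rule. We then express the subgradient of $\gamma$ by \eqref{eq:calc}, \eqref{eq:marg} and Carath\'eodory's theorem in $\R^{n+m}$. This gives \eqref{eq:p2}--\eqref{eq:p4}.
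\end{proof}

\section{Necessary optimality conditions}\label{sec:noc}
It remains to pass to the limit in \eqref{eq:p4}. Dividing by $k$ would produce the usual Fritz John condition for a value function constraint. That condition holds at every feasible point, since one can compare $\bar y$ with itself; see \cite{YZ95} for $q=1$. We instead expand the terms with $v_k^l\to\bar y$ to second order. The multipliers that result are the following.

\begin{defn}\label{def:mult}
A \emph{multiplier} $\mm$ at $\bar z\in\gph S$ consists of numbers $\xi_j$ $(q<j\le r)$, vectors $\eta_1,\dots,\eta_r\in\R^m$, and two finite, possibly empty, families $(u^l,\theta^l)_{l\in A}$ and $(\nu_l,v^l,\theta^l)_{l\in B}$ with disjoint index sets. With
\[
Q_i:=\sum_{l\in A}\theta_i^l\,u^l(u^l)^\top,\qquad
\G_i\varphi(z):=\ip{\nabla_y\varphi(z)}{\eta_i}+\tfrac12\operatorname{tr}\big(\nabla^2_{yy}\varphi(z)Q_i\big),
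\]
these objects must satisfy:
\begin{enumerate}
\item[(M1)] $\xi_j=0$ and $\eta_j=0$ for $j\notin I\cup J$;
\item[(M2)] $\theta^l\in\Lambda(\bar y)$, $u^l\in D_0$ and $\ip{u^l}{\nabla^2_{yy}L(\bar z,\theta^l)u^l}\le0$ for $l\in A$;
\item[(M3)] $\nu_l\ge0$, $v^l\in R\setminus\{\bar y\}$ and $\theta^l\in\Lambda(v^l)$ for $l\in B$;
\item[(M4)] $\sum_{i=1}^r\big(\nabla_yh_i(\bar z)\,\eta_i^\top+\nabla^2_{yy}h_i(\bar z)\,Q_i\big)=0$;
\item[(M5)] $\G_ih_j(\bar z)\le0\le\G_ih_i(\bar z)$ for all $i$, and for all $j$ such that $j\in I\cup J_+$ or $\xi_j>0$.
\end{enumerate}
The multiplier is \emph{null} if $\xi$ and all $\eta_i$, $u^l$ and $\nu_l$ vanish. Its \emph{Lagrange term} is the $C^1$ function
\begin{equation}\label{eq:psi}
\psi_\mm(z):=\ip\xi{g(z)}-\sum_{i=1}^r\G_ih_i(z)-\sum_{l\in B}\nu_l\ip{\theta^l}{\phi(z,v^l)}.
\end{equation}
\end{defn}

Conditions (M1)--(M5) involve only $h(\bar x,\cdot)$, and they are the same for both solution concepts. We can now state the main result.

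\begin{thm}\label{thm:main}
Let $S=S^E$ or $S=S^W$, and let $\bar z$ be a local solution of \eqref{MUL} at which \eqref{LB} holds. Then there are $w\in\R^p_+$ and a multiplier $\mm$ with $|A|+|B|\le n+m+1$ such that $w\ne0$ or $\mm$ is not null, and
\begin{equation}\label{eq:rule}
0\in\partial\ip wF(\bar z)+\nabla\psi_\mm(\bar z)+N(\bar x;X)\times\{0\}.
\end{equation}
In particular, $w\ne0$ if only null multipliers satisfy $-\nabla\psi_\mm(\bar z)\in N(\bar x;X)\times\{0\}$.
\end{thm}
\begin{proof}
If some $\beta\neq0$ violates \eqref{BCQ}, take $w=0$, $\xi=\beta$, $\eta_i=0$ and $A=B=\emptyset$. Otherwise, consider the sequences of Proposition \ref{prop:pen}. We pass to subsequences without further mention.

\emph{Step 1: normalization.} We may assume that $v_k^l\to v^l\in M(\bar z)=R$ and $\theta_k^l\to\theta^l$. By \eqref{eq:p2}, \eqref{eq:p3} and Lemma \ref{lem:omega}(ii), $\theta^l\in\Lambda(v^l)$. Let $A=\{l:v^l=\bar y\}$, let $B$ contain the other indices, and put $d_k^l=v_k^l-y_k$. Define
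\begin{gather*}
\xi_{k,j}=\beta_{k,j}-k(\mathbf 1_{J_+})_j-\sum_{l\in A}\alpha_k^l\theta^l_{k,j}\quad(j>q),\qquad
\eta_{k,i}=\sum_{l\in A}\alpha_k^l\theta^l_{k,i}d_k^l,\\
\tau_k=1+\|\xi_k\|+\sum_i\|\eta_{k,i}\|+\sum_{l\in A}\alpha_k^l\|d_k^l\|^2+\sum_{l\in B}\alpha_k^l,\qquad t_k^l=\frac{\alpha_k^l}{\tau_k}\le k.
\end{gather*}
We may assume that
\[
\frac1{\tau_k}\to w_0,\quad\frac{\xi_k}{\tau_k}\to\xi,\quad\frac{\eta_{k,i}}{\tau_k}\to\eta_i,\quad
\sqrt{t_k^l}\,d_k^l\to u^l\ \ (l\in A),\quad t_k^l\to\nu_l\ \ (l\in B).
\]
These limits define $\mm$, and
\begin{equation}\label{eq:norm}
w_0+\|\xi\|+\sum_i\|\eta_i\|+\sum_{l\in A}\|u^l\|^2+\sum_{l\in B}\nu_l=1.
\end{equation}

\emph{Step 2: two limit relations.} Let $\varepsilon_k^l$ be the value of $\omega+\|\nabla\omega\|$ at $\Delta(z_k,v_k^l)$. For $l\in A$ we have $\Delta(z_k,v_k^l)=O(\|d_k^l\|)$, so $\varepsilon_k^l=O(\|d_k^l\|^3)$ by Lemma \ref{lem:omega}(ii), while $t_k^l\|d_k^l\|^2\le1$. For $l\in B$ we have $\varepsilon_k^l\to0$ and $t_k^l\le1$. Moreover, \eqref{eq:p3} gives $\nabla_yL(x_k,v_k^l,\theta_k^l)=O(\varepsilon_k^l)$. Thus, for every $l$,
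\begin{equation}\label{eq:flat}
t_k^l\varepsilon_k^l\to0,\qquad t_k^l\,\nabla_yL(x_k,v_k^l,\theta_k^l)\to0.
\end{equation}
Next, a $C^2$ function $\varphi$ satisfies, for $l\in A$,
\[
\varphi(x_k,v_k^l)-\varphi(z_k)=\ip{\nabla_y\varphi(z_k)}{d_k^l}+\tfrac12\ip{d_k^l}{\nabla^2_{yy}\varphi(\bar z)d_k^l}+o(\|d_k^l\|^2).
\]
Multiply by $t_k^l\theta_{k,i}^l$ and sum over $l\in A$. The linear terms add up to $\ip{\nabla_y\varphi(z_k)}{\eta_{k,i}/\tau_k}$. Hence
\begin{equation}\label{eq:taylor}
\sum_{l\in A}t_k^l\theta^l_{k,i}\big(\varphi(x_k,v_k^l)-\varphi(z_k)\big)\to\G_i\varphi(\bar z),\qquad i=1,\dots,r.
\end{equation}

\emph{Step 3: the inclusion.} For every $\theta$ we have the identity
\[
\nabla_z\ip\theta\phi(z,v)=\sum_i\theta_i\big(\nabla h_i(x,v)-\nabla h_i(z)\big)+\sum_{j>q}\theta_j\nabla g_j(z)-\big(0,\nabla_yL(x,v,\theta)\big).
\]
Divide \eqref{eq:p4} by $\tau_k$, use this identity for $l\in A$, and apply \eqref{eq:flat}. We find that
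\[
\frac{z_k^*}{\tau_k}+\nabla g(z_k)^\top\frac{\xi_k}{\tau_k}
-\sum_i\sum_{l\in A}t_k^l\theta^l_{k,i}\big(\nabla h_i(x_k,v_k^l)-\nabla h_i(z_k)\big)
-\sum_{l\in B}t_k^l\nabla_z\ip{\theta_k^l}\phi(z_k,v_k^l)+o(1)
\]
belongs to $-N(x_k;X)\times\{0\}$. We may assume that $z_k^*\to z^*\in\partial F_{\max}(\bar z)$. By \eqref{eq:calc}, $z^*\in\partial\ip{\bar w}F(\bar z)$ for some $\bar w\in\Gamma_p$. The components of $\nabla h_i$ are $C^2$, and $\G_i$ commutes with $\nabla$. So \eqref{eq:taylor} shows that the displayed expression tends to $w_0z^*+\nabla\psi_\mm(\bar z)$. This gives \eqref{eq:rule} with $w=w_0\bar w$. By \eqref{eq:norm}, $w\neq0$ or $\mm$ is not null.

\emph{Step 4: conditions} (M1)--(M5). Condition (M3) was shown in Step 1. If $g_j(\bar z)<0$, then for large $k$ we have $\beta_{k,j}=0$ and, by \eqref{eq:p2}, $\theta^l_{k,j}=0$ for $l\in A$. This gives (M1). For (M4), note that \eqref{eq:flat} implies
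\[
\sum_i\sum_{l\in A}t_k^l\theta_{k,i}^l\,\nabla_yh_i(x_k,v_k^l)(d_k^l)^\top\to0,
\]
and insert $\nabla_yh_i(x_k,v_k^l)=\nabla_yh_i(z_k)+\nabla^2_{yy}h_i(\bar z)d_k^l+o(\|d_k^l\|)$.

For $l\in A$, put $\delta^l_{k,j}=t_k^l\big(h_j(x_k,v_k^l)-h_j(z_k)\big)$. The difference in parentheses equals $\phi_j(z_k,v_k^l)$ if $j\in I$, and $\phi_j(z_k,v_k^l)-g_j(z_k)$ if $j>q$. If $\xi_j>0$, then $\beta_{k,j}>0$ and so $g_j(z_k)=0$ for large $k$. From \eqref{eq:p1}, \eqref{eq:p2}, \eqref{eq:flat}, $g(z_k)\le0$ and $t_k^l\le k$, we obtain
\begin{equation}\label{eq:delta}
\delta^l_{k,j}\le o(1)\ \text{ if }j\in I\cup J_+\text{ or }\xi_j>0,\qquad
\theta^l_{k,i}\delta^l_{k,i}\ge o(1)\ \text{ for all }i.
\end{equation}
Together with \eqref{eq:taylor}, this proves (M5).

It remains to prove (M2), and we may assume $u^l\ne0$. Then $t_k^l\to\infty$, because $d_k^l\to0$. Let $j\in I\cup J_+$. Summing \eqref{eq:taylor} over $i$ shows that $\sum_{l'\in A}\delta^{l'}_{k,j}$ converges. Each term is bounded above by \eqref{eq:delta}, so each term is bounded. But
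\[
\delta^l_{k,j}=\sqrt{t_k^l}\,\Big\langle\nabla_yh_j(z_k),\sqrt{t_k^l}\,d_k^l\Big\rangle+O(1).
\]
Hence $\ip{\nabla_yh_j(\bar z)}{u^l}=0$, and so $u^l\in D_0$. Finally, expanding $L(x_k,\cdot,\theta_k^l)$ at $v_k^l$ and using \eqref{eq:flat}, we get
\[
\sum_i\theta^l_{k,i}\delta^l_{k,i}=t_k^l\big(L(x_k,v_k^l,\theta_k^l)-L(z_k,\theta_k^l)\big)\to-\tfrac12\ip{u^l}{\nabla^2_{yy}L(\bar z,\theta^l)u^l}.
\]
The limit is nonnegative by \eqref{eq:delta}.
\end{proof}

\begin{rem}\label{rem:simple}
The rule is often much shorter than its general form. If $\bar y$ has no rivals, the last sum in \eqref{eq:psi} is absent. If $\nabla^2_{yy}L(\bar z,\theta)$ is positive definite on $D_0$ for all $\theta\in\Lambda(\bar y)$, then $Q_i=0$ and $\eta_i\in D$, and no third derivatives occur. This is automatic when $\nabla_yf(\bar z)$ is injective. If there are no rivals and $D=\{0\}$, then \eqref{eq:rule} becomes
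\begin{equation}\label{eq:first}
0\in\partial\ip wF(\bar z)+\nabla g(\bar z)^\top\xi+N(\bar x;X)\times\{0\}.
\end{equation}
This has the form of the stationarity equation in \cite[Section 5]{LZ}, except that $\xi$ may have negative entries. In Example \ref{ex:lin}, the multiplier of the constraint $-y\le0$ is $-(w_1+w_2)$.
\end{rem}

For an unconstrained scalar lower level ($q=r=1$), the Lagrange term is
\[
\psi_\mm(z)=-\ip{\nabla_yf(z)}\eta-\tfrac12\operatorname{tr}\big(\nabla^2_{yy}f(z)Q\big)+\sum_{l\in B}\nu_l\big(f(x,y)-f(x,v^l)\big),
\]
where $Q$ is positive semidefinite and $\nabla^2_{yy}f(\bar z)Q=0$. The first and last terms go back to Mirrlees \cite{Mirrlees} and occur in the combined approach of Ye and Zhu \cite{YZ10}. Terms of the middle type arise when a second-order condition is added as a constraint, as in \cite{MYYZ}. The last two papers work under partial calmness. Limits of gap function multipliers are studied for scalar lower levels in \cite{BZZ}. The division into first moments, second moments and distant points in Step 1 is modeled on the L\'evy--Khintchine formula of probability theory.

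A multiplier rule is only useful if it does not admit too many multipliers. To address this, consider the cone
\[
\mathcal K:=\{\nabla\psi_\mm(\bar z):\ \mm\text{ is a multiplier at }\bar z\}.
\]
The next theorem allows zero weights on objectives, singular Hessians and infinitely many rivals.

\begin{thm}\label{thm:exact}
Let $\bar z\in\gph S$. Suppose that $\Lambda(v)$ is a singleton for every $v\in R$ and that $J=J_+$. Suppose also that $D_0=\{0\}$ or that the vectors $\nabla_yh_i(\bar z)$, $i\in I\cup J$, are affinely independent. Then
\[
\mathcal K\subset\widehat N(\bar z;\gph S).
\]
Equality holds if, in addition, \eqref{LB} is satisfied and only null multipliers have $\nabla\psi_\mm(\bar z)=0$.
\end{thm}
\begin{proof}
Write $\Lambda(\bar y)=\{\theta\}$ and $T=I\cup J$. Let $C(z)$ be the matrix with rows $\nabla_yh_i(z)^\top$, $i\in T$, and put $C=C(\bar z)$ and $H=\nabla^2_{yy}L(\bar z,\theta)$. We identify $\theta$ with its restriction to $T$. Then $C^\top\theta=0$ and $D_0=\ker C$.

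Fix a multiplier $\mm$. Put $\eta=\sum_i\eta_i$ and $Q=\sum_iQ_i$, so that $Q_i=\theta_iQ$. Let $Z$ be the matrix with rows $(\eta_i-\theta_i\eta)^\top$, $i\in T$. Then $e^\top Z=0$, and (M4) reads $C^\top Z+HQ=0$. We claim that there are finitely many vectors $a_s\in\ker C$ and $\zeta_s\in\R^T$ with
\begin{equation}\label{eq:dec}
Q=\sum_sa_sa_s^\top,\qquad Z=\sum_s\zeta_sa_s^\top,\qquad Ha_s+C^\top\zeta_s=0.
\end{equation}
Under affine independence, $C^\top$ is injective on $e^\perp$, so $\ker Q\subset\ker Z$. The range of $Q$ lies in $D_0$. We may therefore take a decomposition of $Q$ with nonzero orthogonal $a_s$ and put $\zeta_s=Za_s/\|a_s\|^2$.

If $D_0=\{0\}$, then $Q=0$ and all $\eta_i$ lie in the pointed cone $D$. Tucker's theorem \cite{Tucker} provides $d$ and $\theta'\ge0$ with $Cd\le0$, $C^\top\theta'=0$ and $\theta'-Cd>0$. Here $\theta'$ is a multiple of $\theta$, so $(Cd)_i<0$ whenever $\theta_i=0$. By (M4), $\sum_{i\in T}(Cd)_i\eta_i=0$. Hence $\eta_i=0$ whenever $\theta_i=0$. Each column $\zeta$ of $Z$ therefore satisfies $\theta+t\zeta\in\Lambda(\bar y)$ for small $t$. Thus $Z=0$, and \eqref{eq:dec} holds with empty sums.

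Now let $z_k\in\gph S$ satisfy $0<\epsilon_k:=\|z_k-\bar z\|\to0$ and $(z_k-\bar z)/\epsilon_k\to\dot z$. We show that each of the three parts of \eqref{eq:psi} has a nonpositive derivative at $\bar z$ in the direction $\dot z$. This will prove the inclusion.

By \eqref{eq:minmax}, $y_k$ minimizes $\max_i\phi_i(z_k,\cdot)$. Let $\theta_k\in\Gamma_r$ be a corresponding Fritz John multiplier. Its cluster points lie in $\Lambda(\bar y)$, so $\theta_k\to\theta$. Since $J=J_+$, the set of active indices at $z_k$ is exactly $T$ for large $k$. In particular, $\ip\xi{g(z_k)}=0$, which settles the first part.

For $l\in B$ and $d\in\R^m$, \eqref{eq:minmax} gives $\max_i\phi_i(z_k,v^l+\epsilon_kd)\ge0$. Hence
\[
\max_{i:\ \phi_i(\bar z,v^l)=0}\big(\ip{\nabla_z\phi_i(\bar z,v^l)}{\dot z}+\ip{\nabla_yh_i(\bar x,v^l)}d\big)\ge0\quad\text{for all }d.
\]
By linear programming duality, some $\theta'\in\Lambda(v^l)$ satisfies $\sum_i\theta_i'\ip{\nabla_z\phi_i(\bar z,v^l)}{\dot z}\ge0$. By uniqueness, $\theta'=\theta^l$, which settles the third part.

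For the second part, put $b_i(z)=\ip{\nabla_yh_i(z)}\eta+\frac12\operatorname{tr}(\nabla^2_{yy}h_i(z)Q)$ for $i\in T$. By \eqref{eq:dec},
\[
\chi(z):=\sum_i\G_ih_i(z)=\ip\theta{b(z)}+\sum_s\ip{\zeta_s}{C(z)a_s}.
\]
Condition (M5) gives $b(\bar z)\le0$ and $\chi(\bar z)=0$, so $\ip\theta{b(\bar z)}=0$. Let $H_k=\nabla^2_{yy}L(z_k,\theta_k)$. We claim that, for each $s$,
\begin{equation}\label{eq:sonc}
\tfrac12\ip{a_s}{H_ka_s}+\ip{\zeta_s}{C(z_k)a_s}\ge o(\epsilon_k).
\end{equation}
Only the affinely independent case needs proof. In that case $C$ and $C(z_k)$ both have rank $|T|-1$, so there are $a_{s,k}\in\ker C(z_k)$ with $a_{s,k}-a_s=O(\epsilon_k)$. The problem $\min_{v,t}\{t:\phi_i(z_k,v)\le t,\ i\le r\}$ has linearly independent active gradients at its solution $(y_k,0)$. Its second-order necessary condition gives $\ip{a_{s,k}}{H_ka_{s,k}}\ge0$. Thus the left side of \eqref{eq:sonc} is nonnegative with $a_{s,k}$ in place of $a_s$. This substitution changes it by $o(\epsilon_k)$, because $H_ka_s+C(z_k)^\top\zeta_s\to0$. This proves \eqref{eq:sonc}.

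Summing \eqref{eq:sonc} over $s$ and using $\nabla_yL(z_k,\theta_k)=0$, we obtain
\[
\chi(z_k)+\ip{\theta_k-\theta}{b(z_k)}\ge o(\epsilon_k).
\]
Here $\ip{\theta_k-\theta}{b(z_k)}=\ip{\theta_k}{b(\bar z)}+o(\epsilon_k)\le o(\epsilon_k)$. Hence $\ip{\nabla\chi(\bar z)}{\dot z}\ge0$, as required.

Conversely, let $z^*\in\widehat N(\bar z;\gph S)$. By \cite[Theorem 6.11]{RW}, some $C^1$ function $F$ with $\nabla F(\bar z)=-z^*$ attains its minimum over $\gph S$ at $\bar z$. Under the additional assumptions, Theorem \ref{thm:main} with $p=1$ and $X=\R^n$ gives $wz^*\in\mathcal K$ for some $w>0$.
\end{proof}

Suppose that the assumptions for the inclusion in Theorem \ref{thm:exact} hold, that $F$ is $C^1$, and that $X$ is convex. Then \eqref{eq:rule} with $w\ne0$ gives $-\nabla F(\bar z)^\top w\in\widehat N(\bar z;\Pi)$. It therefore excludes every tangent direction to $\Pi$ in which all upper-level objectives have negative derivative. We do not claim this converse when the lower-level multipliers are not unique or $J\ne J_+$.

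\section{Application to semi-algebraic and other special lower-level problems}\label{sec:app}
We now look for classes of problems in which \eqref{eq:rule} holds with $w\ne0$, with no need to examine the multipliers. Consider the perturbed lower-level data
\begin{equation}\label{eq:pert}
h_i^a(x,y):=h_i(x,y)+b_i+\ip{c_i}y+c_0\|y\|^2,\qquad i=1,\dots,r,
\end{equation}
where $a=(b_1,\dots,b_r,c_1,\dots,c_r,c_0)\in\R^s$ and $s=r(m+1)+1$. Let (MUL$_a$) be the resulting bilevel problem and $\Pi(a)$ its feasible set. The use of a semi-algebraic Sard theorem to obtain generic optimality conditions is known for single-level problems \cite{DIL}. For bilevel problems with scalar objectives, generic results with a one-dimensional leader variable are given in \cite{JS,KYYZ}. The next result holds in all dimensions.

\begin{thm}\label{thm:generic}
Let $h$ and $X$ be semi-algebraic, and let $S=S^E$ or $S=S^W$. Assume that $\max_if_i$ is bounded below on $\gph Y\cap(U\times\R^m)$ for every bounded $U\subset\R^n$. Then there is a semi-algebraic set $\mathcal E\subset\R^s$ of dimension less than $s$ with the following property. For every $\bar a\notin\mathcal E$ with $\bar c_0>0$ and every locally Lipschitz $F$, every local solution of \emph{(MUL$_{\bar a}$)} satisfies \eqref{eq:rule}, for the data $h^{\bar a}$, with $\|w\|=1$.
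\end{thm}
\begin{proof}
The mapping $a\mapsto\Pi(a)$ has a semi-algebraic graph by the Tarski--Seidenberg theorem, and it does not depend on $F$. Let $\mathcal E$ be its exceptional set from Lemma \ref{lem:sard}. Let $\bar z$ be a local solution of (MUL$_{\bar a}$). By calmness and the Lipschitz continuity of $F_{\max}$, there is $\kappa>0$ such that
\[
F_{\max}(z)+\kappa\|a-\bar a\|\ge0\quad\text{for all }(a,z)\text{ near }(\bar a,\bar z)\text{ with }z\in\Pi(a).
\]
Thus $((\bar x,\bar a),\bar y)$ is a local solution of an enlarged bilevel problem, in which the leader chooses $(x,a)\in X\times\R^s$ and has the objectives $F_i+\kappa\|a-\bar a\|$.

The function $\max_ih_i$ is positive off $\gph Y$, so it is bounded below on $U\times\R^m$ for bounded $U$. Since $\bar c_0>0$, we have $\max_ih_i^a(x,y)\to\infty$ as $\|y\|\to\infty$, uniformly for $(x,a)$ near $(\bar x,\bar a)$. Hence the enlarged problem satisfies \eqref{LB}, and Theorem \ref{thm:main} provides $w$ and $\mm$ for it. Conditions (M1)--(M5) involve only $h^{\bar a}(\bar x,\cdot)$, so $\mm$ is a multiplier for (MUL$_{\bar a}$). The $(x,y)$-components of the enlarged rule give \eqref{eq:rule}.

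Suppose that $w=0$. Then the $a$-component of the enlarged rule says that the derivative of the Lagrange term with respect to $a$ vanishes. For fixed $\mm$, formula \eqref{eq:psi} is linear in $h$. Its value at $\bar z$ is therefore zero whenever $h$ is replaced by a map $\dot h$ of the form $\dot h_i=b_i+\ip{c_i}y+c_0\|y\|^2$. The choice $\dot h_i=\|y-\bar y\|^2$ for all $i$ gives
\[
\sum_{l\in A}\|u^l\|^2+\sum_{l\in B}\nu_l\|v^l-\bar y\|^2=0.
\]
Since $v^l\neq\bar y$ for $l\in B$, all $u^l$ and $\nu_l$ vanish. The choice $\dot h_i=\ip{\eta_i}{y-\bar y}$ then gives $\sum_i\|\eta_i\|^2=0$, and constant maps give $\xi=0$. So $\mm$ is null, a contradiction.

Hence $w\ne0$. Dividing $w$, $\xi$, $\eta_i$ and $\nu_l$ by $\|w\|$, and $u^l$ by $\|w\|^{1/2}$, completes the proof.
\end{proof}

The GVFCQ is not generic in this sense. Take $m=q=r=2$ and $f_{1,2}=(y_1\mp1)^2+y_2^2$. After any perturbation \eqref{eq:pert} with $c_0\ge0$, the set $S(x)$ is a fixed segment or a point. Moving a distance $t$ from any of its points, orthogonally to the segment, changes $f$ only by $O(t^2)$. So the GVFCQ fails at every feasible point of every such problem.

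The next proposition needs no perturbation. Its first part uses a classical argument. We include it because linear lower levels are the model case in \cite{LZ}.

\begin{prop}\label{prop:special}
Let $\bar z$ be a local solution of \eqref{MUL}.
\begin{enumerate}
\item[(a)] If $h$ is affine and \eqref{BCQ} holds, then \eqref{eq:first} holds with $w\ne0$ and $\xi$ supported on $J$.
\item[(b)] Suppose that \eqref{LB} holds, that $\bar y$ has no rivals, and that the vectors $\nabla_yg_j(\bar z)$, $j\in J$, are linearly independent. Suppose that, for each $\theta\in\Lambda(\bar y)$, the matrix $\nabla^2_{yy}L(\bar z,\theta)$ is positive definite on $\{d:\theta_i\ip{\nabla_yh_i(\bar z)}d=0\text{ for all }i\}$. Then there are $w\in\R^p_+\setminus\{0\}$, $\theta\in\Lambda(\bar y)$, $\eta\in D$ and $\xi$ supported on $J$ such that $\xi_j\ip{\nabla_yg_j(\bar z)}\eta\le0$ for all $j$, and
\[
0\in\partial\ip wF(\bar z)+\nabla g(\bar z)^\top\xi-\nabla\ip{\nabla_yL(\cdot,\theta)}\eta(\bar z)+N(\bar x;X)\times\{0\}.
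\]
\end{enumerate}
\end{prop}
\begin{proof}
(a) The point $\bar y$ minimizes $\ip\lambda{f(\bar x,\cdot)}$ on $Y(\bar x)$ for some $\lambda\in\Gamma_q$, and $\lambda$ can be taken positive if $S=S^E$ \cite{Isermann}. Let $\mu\ge0$ be a Lagrange multiplier of this linear program. Then $\ip\lambda f+\ip\mu g$ does not depend on $y$. So for $z\in\gph Y$, the linear program with parameter $x$ is solvable, and the optimality gap of $y$ is at most $-\ip\mu{g(z)}$. Its solutions lie in $S(x)$. Hoffman's bound \cite{Hoffman}, whose constant depends only on the coefficient matrix, gives $\dist(y,S(x))\le-\kappa\ip\mu{g(z)}$. Hence $\bar z$ locally minimizes $F_{\max}-\kappa'\ip\mu g$ on $\Omega$ for some $\kappa'>0$. Under \eqref{BCQ}, this yields \eqref{eq:first} with $w\in\Gamma_p$.

(b) Linear independence implies \eqref{BCQ}, so we may use the sequences in the proof of Theorem \ref{thm:main}, with $B=\emptyset$. Suppose that $v_k^l\ne v_k^{l'}$ along a subsequence, and let $d$ be a limit of the normalized differences $v_k^{l'}-v_k^l$. By \eqref{eq:p2},
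\[
\theta^l_{k,i}\big(\widetilde\phi_i(z_k,v_k^{l'})-\widetilde\phi_i(z_k,v_k^l)\big)\le0\quad\text{for all }i.
\]
Recall that all derivatives of $\omega$ vanish at $0$. A first-order expansion gives $\theta_i^l\ip{\nabla_yh_i(\bar z)}d\le0$. These numbers sum to zero, so they vanish. Summing over $i$, using \eqref{eq:p3} and expanding to second order gives $\ip d{\nabla^2_{yy}L(\bar z,\theta^l)d}\le0$, contrary to the assumption.

Thus $d_k^l=d_k$ is independent of $l$ for large $k$. Put $\eta=\sum_i\eta_i=\lim kd_k/\tau_k$, and let $\theta\in\Lambda(\bar y)$ be a limit of $\sum_l\alpha_k^l\theta_k^l/k$. Then $\eta_i=\theta_i\eta$ and $u^l=0$, so \eqref{eq:rule} has the stated form, and $\eta\in D$ by (M5).

The sign condition follows from \eqref{eq:D} if $j\in J_+$, and from (M5) if $\xi_j>0$. If $\xi_j<0$ and $j\notin J_+$, then for large $k$ some $\theta^l_{k,j}$ is positive. By \eqref{eq:p2}, $g_j(x_k,y_k+d_k)-g_j(z_k)\ge-\gamma(z_k)$. Multiplying by $k/\tau_k$ and using \eqref{eq:p1} gives $\ip{\nabla_yg_j(\bar z)}\eta\ge0$.

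Finally, if $w=0$, the $y$-component of the rule reads $\nabla^2_{yy}L(\bar z,\theta)\eta=\nabla_yg(\bar z)^\top\xi$. The sign condition then gives $\ip\eta{\nabla^2_{yy}L(\bar z,\theta)\eta}\le0$. By \eqref{eq:D} and the assumption, $\eta=0$, and linear independence gives $\xi=0$. This contradicts \eqref{eq:norm}.
\end{proof}

We close with three examples. In each of them $X=\R$, $\bar z$ is the origin, $F_1=F_2$, condition \eqref{LB} holds, and $R=\{0\}$.

\begin{exmp}[Second derivatives are needed even under the GVFCQ]
Let $f=(y,\ xy-y^3)$, without constraints, and $F_1=3y^2-x$. Then $S^E(x)=\R$ for $x\le0$, and
\[
S^E(3t^2)=(-\infty,-t]\cup(2t,\infty)\quad\text{for }t>0.
\]
So the origin is a solution for $S=S^E$, and $\gph S^E$ is not closed in any neighborhood of it. No nontrivial weighted sum of the functions $f_i(0,\cdot)$ has a local minimum at $0$. The GVFCQ holds, since $(x,y)\in\Psi(a,b)$ implies $(x+a,y+b_1)\in\gph S$.

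Here $\Lambda(0)=\{(0,1)\}$ and $D=\R_-$. The multipliers are given by $\eta_1=0$ and $\eta_2\le0$, with $\psi_\mm=-\eta_2(x-3y^2)$. Theorem \ref{thm:exact} yields $\widehat N(0;\gph S)=\R_+\times\{0\}$. The rule \eqref{eq:rule} holds exactly when $\eta_2=-(w_1+w_2)$, whereas \eqref{eq:first} forces $w=0$.
\end{exmp}

\begin{exmp}[Third derivatives are needed in general]
Let $\varphi=y_1^4+y_2y_1^2+xy_1$, $f=(y_2,\ \varphi-y_2)$, $g_3=4y_1^2-1$ and $F_1=y_2+2y_1^2$. If $y\in S(x)$, then $y_1$ minimizes $\varphi(x,\cdot,y_2)$ on $[-\frac12,\frac12]$. Otherwise a better $y_1$ and a slightly smaller $y_2$ would lower both objectives.

For $|y_1|<\frac12$, stationarity gives $x=-4y_1^3-2y_2y_1$, and comparison with $-y_1$ gives $xy_1\le0$. Hence $F_1\ge0$ if $y_1\ne0$. If $y_1=0$, the second-order condition gives the same inequality. So the origin is a local solution.

The multipliers have $\eta_1=\eta_2=(t_1,0)$ and $Q_1=Q_2=\operatorname{diag}(t_2,0)$ with $t_2\ge0$. In the variables $(x,y_1,y_2)$ we get $\nabla\psi_\mm(0)=(-t_1,0,-t_2)$. Thus \eqref{eq:rule} means $t_1=0$ and $t_2=w_1+w_2$. Theorem \ref{thm:main} would be false without the matrices $Q_i$.
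\end{exmp}

\begin{exmp}[The case $w=0$ cannot be excluded]
Let $f=(y,\ (y-x)^4)$, without constraints, and $F_1=x-y$. Then $S(x)=(-\infty,x]$, the origin is a solution, and the GVFCQ holds as in the first example. Every multiplier has $\psi_\mm=-4\eta_2(y-x)^3$, whose gradient vanishes at the origin. So \eqref{eq:rule} forces $w=0$. To obtain $w\neq0$, one needs an additional assumption or a perturbation as in Theorem \ref{thm:generic}.
\end{exmp}

\end{document}
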